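# Minty Variational Inequalities and Star-shapedness at Almost Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be radially lower semicontinuous on a set $K$ which is star-shaped at $x^*$. Crespi, Ginchev and Rocca proved that $x^*$ solves the Minty variational inequality for the lower Dini derivative of $f$ exactly when all nonempty level sets of $f$ are star-shaped at $x^*$. We show that, outside a null set of levels, this equivalence holds one level at a time. To each number $c$ we attach a Minty inequality which, for continuous $f$, is tested only where $f=c$. If $f$ is lower semicontinuous on a separable Banach space, then for almost every $c>\inf f$ the solution set of this inequality is the kernel of $\{f\le c\}$. The exceptional set does not depend on the candidate solution. The theorem is proved relative to a set of candidates, and the case of one candidate implies the result of Crespi, Ginchev and Rocca. Any null set can consist of exceptional levels, separability cannot be dropped, and lower semicontinuity on lines is not enough. For $f\in C^k(\mathbb R^n)$ the exceptional set is $\mathcal H^{1/k}$-null, and this exponent is optimal for every $n$. For lower semicontinuous functions with bounded level sets on separable reflexive spaces, we deduce a characterization of star-shaped level sets whose centres may move with the level.

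**Key words:** Dini derivative, generalized convexity, Minty variational inequality, Sard-type theorem, star-shaped sets, well-posedness

## 1. Introduction

Minty variational inequalities (Minty (1967)) link a first order condition on a function with the geometry of its level sets. Let $X$ be a real normed space and let $f:X\to\mathbb R\cup\{+\infty\}$ have nonempty domain $K=\{f<+\infty\}$. A function given only on $K$ is extended by $+\infty$. We write
$$L_c=\{y\in X: f(y)\le c\},\qquad f'_-(y,u)=\liminf_{s\to+0}\frac{f(y+su)-f(y)}{s}\quad (y\in K).$$
The Minty variational inequality asks for a point $x^*$ such that
$$\text{Minty VI}(f'_-,K)\qquad f'_-(y,x^*-y)\le0,\quad\forall y\in K.$$

Suppose that $K\subseteq\mathbb R^n$ is star-shaped at $x^*$ and that $f$ is lower semicontinuous in $K$ along the rays from $x^*$. Crespi, Ginchev and Rocca (2005, Theorem 2) proved that $x^*$ is a solution if and only if $f$ increases along these rays, that is, if and only if $x^*$ lies in the kernel of every nonempty $L_c$. Versions in linear and Banach spaces appear in Crespi, Ginchev and Rocca (2004) and Naraghirad (2009). Lassonde (2014) treated lower semicontinuous functions on Banach spaces, with either the Dini derivative or an abstract subdifferential. Related subgradient criteria are due to Clarke, Stern and Wolenski (1993) and, for star quasiconvex functions, to Khanh and Lara (2026). In these results the inequality is imposed on all levels at once, and the centre or direction is fixed.

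We ask what the inequality on a single level says about the corresponding level set. For continuous $f$ on a convex set $K$, the natural guess is
$$\ker L_c=\{x\in K:\ f'_-(y,x-y)\le0\ \text{ whenever } f(y)=c\}.\tag{1}$$
This fails for $f(y)=y^3$ and $c=0$. For sufficiently smooth functions on $\mathbb R^n$, the Morse–Sard theorem allows one to discard such critical levels. But the critical values may fill an interval for a $C^1$ function on the plane (Whitney (1935)) and for a $C^\infty$ function on $\ell_2$ (Kupka (1965)).

The main result, Theorem 2, shows that (1) nevertheless holds for almost every $c>\inf f$, for every continuous function on a closed or open convex subset of a separable Banach space. With a suitable form of the inequality at points of discontinuity, it covers all lower semicontinuous functions on such a space. No differentiability, compactness or constraint qualification is needed. The theorem of Crespi, Ginchev and Rocca follows under its original hypotheses, and the inequality is needed only on a set of levels which may have arbitrarily small measure (Corollary 1).

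On one fixed ray, statements of this kind are close to Zygmund's monotonicity lemma, whose exceptional set is also measured in the range of the function (see Saks (1937), Chapter VI). The point of Theorem 2 is that one null set serves all centres simultaneously, so that the centre may depend on the level in an arbitrary way. The proof rests on a mean value theorem which locates a mean value point at almost every prescribed level. Its geometric setting is that of the multidirectional inequality of Clarke and Ledyaev (1994). The idea that almost every constraint level is well behaved goes back to the generic calmness theorem of Clarke (1976).

Section 2 introduces the inequality at a given level. Section 3 contains the main theorem and examples on its hypotheses. Section 4 sharpens the size of the exceptional set for smooth functions. Section 5 deals with moving centres, existence of minimizers and well-posedness.

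## 2. The Minty Inequality at a Given Level

In this section we fix the terminology and collect two elementary facts. We abbreviate "lower semicontinuous" to lsc, and $|A|$ denotes the outer Lebesgue measure of $A\subseteq\mathbb R$. For a convex set $Z$, we write $[y,Z]$ for the union of the segments $[y,z]$, $z\in Z$.

DEFINITION 1.

(i) The kernel of a nonempty set $A$ is $\ker A=\{x: [y,x]\subseteq A \text{ for all } y\in A\}$. The set $A$ is star-shaped if $\ker A\ne\emptyset$.

(ii) We write $f\in\mathrm{IAR}(K,x^*)$, and say that $f$ increases along rays from $x^*$, if $f(y+s(x^*-y))\le f(y)$ for all $y\in K$ and $s\in[0,1]$.

Solutions will be sought in a prescribed set $Z$.

DEFINITION 2.

(i) A nonempty set $Z\subseteq X$ is admissible if it is convex and separable, and each of its points has a complete neighbourhood relative to $Z$.

(ii) We write $f\in\mathrm{RLSC}(K,Z)$ if the restriction of $f$ to $[y,Z]$ is lsc for every $y\in K$.

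Singletons are admissible, and so are nonempty closed or open convex subsets of a separable Banach space. For $Z=\{x^*\}$ with $x^*\in\ker K$, condition (ii) is the radial lower semicontinuity of Crespi, Ginchev and Rocca. For any convex $Z$, it holds if $f$ is lsc on $X$. It also holds if $Z\subseteq\ker K$ and the restriction of $f$ to $K$ is lsc.

DEFINITION 3. For $c\in\mathbb R$, $y\in L_c$ and $x\in Z$, put
$$D_cf(y,x)=\liminf_{s\to+0,\ z\to x,\ z\in Z}\frac{f(y+s(z-y))-c}{s},$$
where $z=x$ is allowed. The Minty inequality at level $c$ asks for $x\in Z$ such that
$$\text{Minty VI}_c(f,Z)\qquad D_cf(y,x)\le0,\quad\forall y\in L_c.$$

If $f(y)=c$, then $D_cf(y,x)\le f'_-(y,x-y)$. At such a point equality holds for $Z=\{x\}$, while for $Z=X$ one obtains the lower Dini–Hadamard derivative. The next result shows that points with $f(y)<c$ matter only when $f$ jumps.

PROPOSITION 1. *A point $x\in Z$ solves* Minty VI$_c(f,Z)$ *in each of the following cases:*

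(i) $L_c\neq\emptyset$ *and* $x\in\ker L_c$;

(ii) $x$ *solves* Minty VI$(f'_-,K)$;

(iii) $x\in\ker K$, *the restriction of $f$ to $K$ is continuous, and $f'_-(y,x-y)\le0$ whenever $f(y)=c$.*

*Proof.* Let $y\in L_c$ and consider the quotient in Definition 3 with $z=x$. In case (i) it is nonpositive for $s\in(0,1]$. In case (ii) it does not exceed the quotient defining $f'_-(y,x-y)$. In case (iii) the same comparison applies when $f(y)=c$. When $f(y)<c$, continuity makes the quotient negative for small $s$. ∎

The following standard type of argument will be used in Section 5.

PROPOSITION 2. *Let $A_1\supseteq A_2\supseteq\cdots$ be nonempty closed subsets of $X$, and let $x_j\in\ker A_j$ converge weakly to $x$. Then $A=\bigcap_jA_j$ is nonempty and $x\in\ker A$.*

*Proof.* Let $j\ge m$ and $y\in A_j$. Joining successively to $x_j,x_{j-1},\dots,x_m$, we get $\operatorname{conv}\{y,x_j,\dots,x_m\}\subseteq A_m$. By Mazur's theorem, $x$ lies in the norm closure of $\operatorname{conv}\{x_j:j\ge m\}$. The choice $y=x_j$ therefore gives $x\in A_m$, and the choice $y\in A$ gives $[y,x]\subseteq A_m$. Since $m$ is arbitrary, the claim follows. ∎

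## 3. Minty Variational Inequalities and Kernels of Level Sets

In this section we prove that Proposition 1(i) has a converse at almost every level. We use two classical results.

* *Ekeland's principle* (Ekeland (1974)). Let $H$ be a real lsc function, bounded below on a complete metric space $(M,d)$. Given $p_0\in M$ and $\delta>0$, there is $p\in M$ with $H(p)\le H(p_0)$ and $H(q)\ge H(p)-\delta d(p,q)$ for all $q\in M$.
* *Lusin's theorem* (see Kechris (1995), Theorem 21.10). Analytic subsets of $\mathbb R$ are Lebesgue measurable. In particular, if $M$ is complete and separable, the projection on $\mathbb R$ of a closed subset of $\mathbb R\times M$ is measurable.

THEOREM 1 (Mean value theorem at almost every level). *Let $B\subseteq X$ be nonempty, convex, bounded, complete and separable. Let $y_0\in K$ and let $f$ be lsc on $[y_0,B]$. Suppose that $\theta\in(0,1)$ and $b\in\mathbb R$ satisfy*
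$$f(y_0)<b\le f(y_0+\theta(z-y_0)),\quad\forall z\in B.\tag{2}$$
*For $\varepsilon>0$, let $E_\varepsilon$ be the set of $c\in[f(y_0),b)$ for which there are no $y\in L_c\cap[y_0,B]$ and $s_0>0$ such that*
$$f(y+s(z-y))\ge c+\varepsilon s,\quad\forall z\in B,\ \forall s\in(0,s_0].\tag{3}$$
*Then*
$$|E_\varepsilon|\le\varepsilon\log\frac1{1-\theta}.$$
*In particular, for almost every $c\in[f(y_0),b)$, inequality* (3) *holds with some $y\in L_c$, $\varepsilon>0$ and $s_0>0$.*

*Proof.* Put $a=f(y_0)$, $\ell=-\log(1-\theta)$ and $\beta=\sup_{z\in B}\|z\|$. Consider
$$M=\{(t,tz):0\le t\le\theta,\ z\in B\},\qquad d((t,w),(t',w'))=|t-t'|+\|w-w'\|.$$
This space is separable. It is also complete. Indeed, let $(t_j,t_jz_j)$ be a Cauchy sequence. If $t_j\to0$, it converges to $(0,0)$ because $B$ is bounded. Otherwise $(z_j)$ is a Cauchy sequence in $B$.

For $p=(t,w)\in M$ define
$$F(p)=f((1-t)y_0+w),\qquad \rho(p)=-\log(1-t).$$
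Then $F$ is lsc, $\rho$ is continuous and $0\le\rho\le\ell$.

Fix $\eta>\varepsilon$ and put $\delta=(\eta-\varepsilon)/(1+2\beta)$. Let $A$ be the set of pairs $(c,p)\in\mathbb R\times M$ such that $F(p)\le c$ and
$$(F(q)-c)^+\ge\eta(\rho(q)-\rho(p))-\delta d(p,q),\quad\forall q\in M,\tag{4}$$
where $r^+=\max\{r,0\}$. The condition $F(p)\le c$ defines a closed set of pairs, and so does (4) for each fixed $q$. Hence $A$ is closed, and its projection $G$ on $\mathbb R$ is measurable.

*Step 1: no $c\in G\cap[a,b)$ belongs to $E_\varepsilon$.* Choose $p=(t,w)$ with $(c,p)\in A$. Since $F(p)\le c<b$, condition (2) gives $t<\theta$. Put
$$y=(1-t)y_0+w\in L_c\cap[y_0,B],\qquad s_0=\frac{\theta-t}{1-t}.$$
For $z\in B$ and $0<s\le s_0$, the point $q=(1-s)p+s(1,z)$ belongs to $M$ by the convexity of $B$. Moreover,
$$F(q)=f(y+s(z-y)),\qquad \rho(q)-\rho(p)=-\log(1-s)\ge s,\qquad d(p,q)\le(1+2\beta)s.$$
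Thus (4) gives $(F(q)-c)^+\ge\varepsilon s>0$, which is (3).

*Step 2: $|[a,b)\setminus G|\le\eta\ell$.* Suppose not. Since $G$ is measurable, there is a compact set $C\subseteq[a,b)\setminus G$ with $|C|>\eta\ell$. Define
$$\varphi(r)=|C\cap(-\infty,r]|,\qquad\varphi(+\infty)=|C|.$$
The function $\varphi$ is nondecreasing, 1-Lipschitz on $\mathbb R$, and constant from $\max C$ on. Hence $H=\varphi\circ F-\eta\rho$ is bounded and lsc on $M$, and $H(0,0)=\varphi(a)=0$. Ekeland's principle gives $p\in M$ with $H(p)\le0$ and
$$\varphi(F(q))-\varphi(F(p))\ge\eta(\rho(q)-\rho(p))-\delta d(p,q),\quad\forall q\in M.\tag{5}$$

From $H(p)\le0$ we get $\varphi(F(p))\le\eta\ell<|C|$, so $F(p)<\max C$. Let $c$ be the smallest element of $C$ with $c\ge F(p)$. Then $\varphi(c)=\varphi(F(p))$, and therefore
$$(F(q)-c)^+\ge\varphi(F(q))-\varphi(c)=\varphi(F(q))-\varphi(F(p)).$$
Together with (5), this shows that $(c,p)\in A$. So $c\in C\cap G$, a contradiction.

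The two steps give $|E_\varepsilon|\le\eta\ell$ for every $\eta>\varepsilon$, which proves the estimate. The last assertion follows because $\bigcap_{\varepsilon>0}E_\varepsilon$ is null. ∎

THEOREM 2. *Let $Z\subseteq X$ be admissible and let $f\in\mathrm{RLSC}(K,Z)$. There is a Lebesgue null set $N\subseteq\mathbb R$ such that, for every $c\notin N$ with $L_c\neq\emptyset$ and every $x\in Z$,*
$$x\ \text{ solves Minty VI}_c(f,Z)\iff x\in\ker L_c.$$
*In particular, if $f$ is lsc on a separable Banach space $X$, then the solution set of* Minty VI$_c(f,X)$ *equals $\ker L_c$ for almost every $c>\inf f$.*

*Proof.* The implication from right to left is Proposition 1(i). For the converse we first construct $N$.

Fix a countable dense subset of $Z$. Intersect $Z$ with the closed balls of positive rational radius centred at its points, and let $\mathcal B$ be the family of those intersections which are complete. This is a countable family of nonempty, convex, bounded, complete and separable sets. Since $Z$ is admissible, $\mathcal B$ contains a base of neighbourhoods in $Z$ of each point of $Z$.

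For $B\in\mathcal B$, rational $\theta\in(0,1)$ and rational $b$, let $Y(B,\theta,b)$ be the set of points $y_0\in K$ satisfying (2). Choose a countable subset $Y'(B,\theta,b)$ such that each $y\in Y(B,\theta,b)$ satisfies $f(y_0)\le f(y)$ for some $y_0\in Y'(B,\theta,b)$. If $Y(B,\theta,b)$ is nonempty, one may take a minimizer of $f$ on this set when there is one, and a minimizing sequence otherwise.

Theorem 1 applies to each of the countably many quadruples $(B,\theta,b,y_0)$ with $y_0\in Y'(B,\theta,b)$. Let $N$ be the union of the corresponding null sets $\bigcap_{\varepsilon>0} E_\varepsilon$.

Now let $c\notin N$, $L_c\ne\emptyset$ and $x\in Z\setminus\ker L_c$. There are $\bar y\in L_c$, $\bar s\in[0,1]$ and a rational $b$ such that
$$f(\bar y+\bar s(x-\bar y))>b>c.$$
The function $(s,z)\mapsto f(\bar y+s(z-\bar y))$ is lsc on $[0,1]\times Z$. Hence there are a rational $\theta\in(0,1)$ and a neighbourhood $B\in\mathcal B$ of $x$ in $Z$ such that $\bar y\in Y(B,\theta,b)$.

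Choose $y_0\in Y'(B,\theta,b)$ with $f(y_0)\le f(\bar y)$. Then $c\in[f(y_0),b)$. Since $c\notin N$, inequality (3) holds for some $y\in L_c$, $\varepsilon>0$ and $s_0>0$. As $B$ is a neighbourhood of $x$ in $Z$, we obtain $D_cf(y,x)\ge\varepsilon$. Thus $x$ does not solve Minty VI$_c(f,Z)$. ∎

The next three examples show that the size of $N$ cannot be reduced, that separability cannot be dropped, and that semicontinuity on the sets $[y,Z]$ cannot be replaced by semicontinuity on lines.

EXAMPLE 1. Let $N\subseteq\mathbb R$ be any null set. Choose open sets $U_j\supseteq N$ with $|U_j|\le2^{-j}$, and put
$$h(c)=c+\sum_{j\ge1}|U_j\cap(-\infty,c]|.$$
Then $h$ is an increasing homeomorphism of $\mathbb R$, and $h'(c)=+\infty$ for $c\in N$. Its inverse $\psi$ is 1-Lipschitz and satisfies $\psi'(h(c))=0$ for $c\in N$.

The function $f(y)=\psi(y\sin y)$ is locally Lipschitz on $X=Z=\mathbb R$, and all its level sets are nonempty and disconnected. For $c\in N$ we have $f'(y)=0$ whenever $f(y)=c$. So every point solves Minty VI$_c(f,\mathbb R)$, although $\ker L_c=\emptyset$.

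EXAMPLE 2. Let $X=Z=\ell_2(\Gamma)$, where $\Gamma=(0,+\infty)$, and let $e_\gamma$ be the unit vectors. For $\gamma\in\Gamma$ put
$$\psi_\gamma(t)=\begin{cases}t,&0\le t\le\gamma,\\[2pt] \gamma+\dfrac{(t-\gamma)^2}{1+t-\gamma},&t\ge\gamma,\end{cases}\qquad\quad f(y)=\sup_{\gamma\in\Gamma}\psi_\gamma(|y_\gamma|).$$
Each $\psi_\gamma$ is strictly increasing and 1-Lipschitz. Hence $f$ is 1-Lipschitz, and $f(0)=0$.

Let $c>0$ and $x=2ce_c$, so that $x\notin L_c$. If $y\in L_c$, then $|y_c|\le c$. Passing from $y$ to $y+s(x-y)$, $0<s\le1$, does not increase the modulus of any other coordinate. Therefore
$$f(y+s(x-y))\le\psi_c(c+cs)\le c+c^2s^2.$$
Thus $x$ solves Minty VI$_c(f,X)$, and the conclusion of Theorem 2 fails at every $c>0$.

EXAMPLE 3. Let $X=Z=\mathbb R^2$ and $x_c=(c,0)$. We construct a function which is lsc on every line, such that for every $c\ge0$ the set $L_c$ is nonempty and $x_c$ is a solution of Minty VI$_c(f,Z)$ outside $L_c$. The method is the usual transfinite construction of two-point sets.

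Let $\mathfrak c$ be the cardinality of the continuum. Enumerate without repetition, as $(\Lambda_\alpha)_{\alpha<\mathfrak c}$, the non-horizontal lines through the points $x_c$, $c\ge0$. Define $c_\alpha$ by $x_{c_\alpha}\in\Lambda_\alpha$. We build increasing subsets $K_\alpha$ of the open upper half-plane, together with the values of $f$ on them, adding countably many points at each step. We maintain the property that every line other than the $\Lambda_\xi$, $\xi<\alpha$, contains at most two points of $K_\alpha$. Start with $K_0=\{(0,1)\}$ and $f(0,1)=0$, and take unions at limit ordinals.

At step $\alpha$, call a point of $\Lambda_\alpha$ forbidden if it lies in $K_\alpha$, or on an earlier $\Lambda_\xi$, or on a line other than $\Lambda_\alpha$ through two points of $K_\alpha$. Fewer than $\mathfrak c$ points are forbidden. There are at most two points $y\in K_\alpha\cap\Lambda_\alpha$ with $f(y)\le c_\alpha$. For each of them add a sequence of points which are not forbidden,
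$$y_j=y+s_j(x_{c_\alpha}-y),\qquad 1>s_j\downarrow0,\qquad\text{and set } f(y_j)=c_\alpha+s_j^2.$$
If there are two sequences, choose them disjoint. This defines $K_{\alpha+1}$. Any other line gains at most one point, and gains none if it already had two. So the required property is preserved.

Let $K=\bigcup_\alpha K_\alpha$ and $f=+\infty$ outside $K$. No point of $\Lambda_\alpha$ is added after step $\alpha$. Hence each line meets $K$ in at most two points, possibly together with sequences converging to them, along which $f$ exceeds its value at the limit. So $f$ is lsc on every line.

Let $c\ge0$ and $y\in L_c$. The line through $y$ and $x_c$ is some $\Lambda_\alpha$ with $c_\alpha=c$. The points added at step $\alpha$ have values greater than $c$, so $y\in K_\alpha$. Thus $y$ received a sequence, and $D_cf(y,x_c)\le\lim s_j=0$. Yet $x_c\notin K$. The function $\min\{f,1\}$ gives a real-valued example for the levels $0\le c<1$.

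We return to the inequality on all levels. Call $C\subseteq\mathbb R$ *thick* if $|C\cap I|>0$ for every nonempty open interval $I$. Dense open sets are thick, so a thick set may have arbitrarily small measure.

COROLLARY 1. *Let $Z$ be admissible, $f\in\mathrm{RLSC}(K,Z)$ and $x^*\in Z$, and let $C$ be thick. The following are equivalent:*

(i) $x^*$ *solves* Minty VI$(f'_-,K)$;

(ii) $x^*$ *solves* Minty VI$_c(f,Z)$ *for every* $c\in C$;

(iii) $f\in\mathrm{IAR}(K,x^*)$.

*Proof.* The definitions show that (iii) implies (i), and Proposition 1(ii) shows that (i) implies (ii). Assume (ii), and let $N$ be given by Theorem 2. For $y\in K$ and $c\in C\setminus N$ with $c>f(y)$, we have $f\le c$ on $[y,x^*]$. Since $C\setminus N$ is dense, we may let $c$ decrease to $f(y)$. This gives (iii). ∎

REMARK 1. For $Z=\{x^*\}$ with $x^*\in\ker K$, the equivalence of (i) and (iii) is the theorem of Crespi, Ginchev and Rocca.

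Thickness is the exact condition on $C$. Suppose that $N=C\cap I$ is null for some nonempty open interval $I$, and take $h,\psi$ from Example 1. Let $f(y)=\psi(u+v\sin y)$, where $v>0$ and $[u-v,u+v]\subseteq h(I)$. By Proposition 1(iii), every $x^*\in\mathbb R$ satisfies (ii). No point satisfies (iii), because $f$ is periodic and nonconstant.

COROLLARY 2. *Let $K$ be a closed or open convex subset of a separable Banach space, and let $f$ be continuous on $K$. Then* (1) *holds for almost every $c>\inf f$.*

*Proof.* The kernel is always contained in the right-hand side of (1). The opposite inclusion follows from Proposition 1(iii) and Theorem 2 with $Z=K$. ∎

REMARK 2. When all levels are tested, derivatives may be replaced by subgradients (Clarke, Stern and Wolenski (1993); Lassonde (2014)). In Corollary 2 they cannot be replaced by Fréchet or proximal subgradients. Let $h$ be an increasing homeomorphism of $\mathbb R$ with $h'=0$ almost everywhere, and let $f=h^{-1}$. For almost every $c$ we have $f'(h(c))=+\infty$, so there is no such subgradient at the only point where $f=c$. The subgradient inequality on that level is then satisfied by every $x$, while $\ker L_c=(-\infty,h(c)]$.

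## 4. Minty Variational Inequalities and Smooth Functions

In this section we estimate the exceptional set for $f\in C^k(\mathbb R^n)$. The Dubovitskii–Federer bound for the dimension of the set of all critical values is $n/k$. For the levels where (1) fails, the bound turns out to be independent of $n$.

We write $\mathcal H^\sigma$ for Hausdorff measure. We use the following case of a theorem of Hajłasz, Korobkov and Kristensen (2017; Theorem 2.1 of the arXiv version, applied locally with $m=d=1$ and $q=1/k$). If $1\le k\le n$ and $f\in C^k(\mathbb R^n)$, then
$$\mathcal H^{n-1}(\{y:f(y)=c,\ \nabla f(y)=0\})=0\tag{6}$$
for $\mathcal H^{1/k}$-almost every $c$.

THEOREM 3. *Let $k,n\ge1$ be integers and let $K=\mathbb R^n$.*

(i) *If $f\in C^k(\mathbb R^n)$, then* (1) *holds for $\mathcal H^{1/k}$-almost every $c>\inf f$.*

(ii) *For every $\sigma\in(0,1/k)$ there is $f\in C^k(\mathbb R^n)$ for which* (1) *fails on a set of levels $c>\inf f$ of Hausdorff dimension $\sigma$.*

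*Proof.* (i) By adding variables on which $f$ does not depend, we may assume $n>k$. Each value of $f$ at a local minimizer is the minimum of $f$ over a ball with rational centre and radius, so there are only countably many such values. It therefore suffices to treat a level $c>\inf f$ which is not one of them and which satisfies (6). For such a level, $L_c$ is the closure of $\{f<c\}$.

Let $x$ belong to the right-hand side of (1). Put $\pi(y)=(y-x)/\|y-x\|$ and
$$T=\{y\ne x:\ f(y)=c,\ \langle\nabla f(y),x-y\rangle=0\}.$$
We claim that $\mathcal H^{n-1}(\pi(T))=0$. The part of $T$ where $\nabla f=0$ has a null image by (6), since $\pi$ is locally Lipschitz. The remaining points of $T$ are critical points of the restriction of $\pi$ to the $C^1$ hypersurface $\{y\neq x: f(y)=c,\ \nabla f(y)\ne0\}$. Their image is null by Sard's theorem for $C^1$ maps between manifolds of equal dimension.

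Consequently the points $y\ne x$ with $f(y)<c$ and $\pi(y)\notin\pi(T)$ are dense in $L_c$. Take such a point, and suppose that $f>c$ somewhere on $[y,x]$. Moving from $y$ towards $x$, let $u$ be the first point with $f(u)=c$. Then $u\ne x$ and $\langle\nabla f(u),x-u\rangle\ge0$. The Minty inequality forces equality, so $u\in T$. This is impossible, because $\pi(u)=\pi(y)$. Thus $[y,x]\subseteq L_c$ for a dense set of $y\in L_c$, and by continuity $x\in\ker L_c$. The opposite inclusion in (1) always holds.

(ii) Put $\lambda=2^{-1/\sigma}<2^{-k}$, and choose $\mu\in(0,1/2)$ with $\lambda<\mu^k$. Let $C_\lambda,C_\mu\subseteq[0,1]$ be the symmetric Cantor sets with these ratios. Then $C_\lambda$ has dimension $\sigma$.

The gaps of $C_\mu$ of generation $m\ge0$ have length $(1-2\mu)\mu^m$. In each of them place a rescaled copy of a fixed smooth nonnegative bump function, with integral $(1-2\lambda)\lambda^m$. These functions have disjoint supports and $C^{k-1}$ norms $O((\lambda/\mu^k)^m)$. Their sum $g$ is therefore of class $C^{k-1}$, and it vanishes on $C_\mu$.

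The nondecreasing $C^k$ function $\psi(t)=\int_0^tg$ maps $C_\mu$ onto $C_\lambda$, because each point of $C_\lambda$ equals the total length of the gaps to its left. For $c\in C_\lambda\cap(0,1)$, the set $\psi^{-1}(c)$ is a point of $C_\mu$ or a nondegenerate interval. In both cases $\psi'$ vanishes on it. For $f(y)=\psi(y_1)$, the right-hand side of (1) is then $\mathbb R^n$, whereas $L_c$ is a half-space. ∎

## 5. Moving Centres and Well-posedness

A solution of Minty VI$(f'_-,K)$ is a common centre of all the level sets of an lsc function. In this section we use the independence of $N$ from the centre to treat functions which may have no common centre.

THEOREM 4. *Let $X$ be a separable reflexive Banach space, let $f$ be lsc with bounded level sets, and let $C$ be thick. The following are equivalent:*

(i) *every nonempty level set of $f$ is star-shaped;*

(ii) Minty VI$_c(f,X)$ *has a solution for every $c\in\mathbb R$;*

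(iii) Minty VI$_c(f,X)$ *has a solution for every $c\in C$.*

*If they hold, then $f$ attains its infimum and the set of its minimizers is star-shaped.*

*Proof.* Proposition 1(i) shows that (i) implies (ii), the problem being vacuous when $L_c=\emptyset$. Clearly (ii) implies (iii).

Assume (iii), and take $N$ from Theorem 2. Let $\inf f\le c<+\infty$, allowing $c=-\infty$ for the moment. Choose $c_j\in C\setminus N$ strictly decreasing to $c$, and solutions $x_j$ at these levels. The sets $L_{c_j}$ are nonempty, closed and bounded, and Theorem 2 gives $x_j\in\ker L_{c_j}$. By reflexivity, a subsequence of $(x_j)$ converges weakly. Proposition 2 shows that $\{f\le c\}=\bigcap_jL_{c_j}$ is nonempty and star-shaped. This proves (i). The choice $c=\inf f$ shows that the infimum is finite and gives the last assertion. ∎

The existence of a minimizer in Theorem 4 does not require weak lower semicontinuity. The next example shows that the theorem reaches functions for which the original Minty inequality has no solution.

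EXAMPLE 4. In the Euclidean plane let $e=(1,0)$ and
$$f(y)=\min\{\|y-e\|,\ 1+3|y_1|+|y_2|/3\}.$$
For $0\le c<1$ the set $L_c$ is a disc. For $c\ge1$ it is the union of two bounded convex sets containing the origin. So the conditions of Theorem 4 hold.

By Corollary 1, a solution of Minty VI$(f'_-,\mathbb R^2)$ would have to be the unique minimizer $e$. But $f(0,6)=3$, while $f=\sqrt{37}/2>3$ at the midpoint of the segment from $(0,6)$ to $e$. Hence there is no solution.

Finally, the well-posedness result of Crespi, Ginchev and Rocca (2005, Theorem 4 and Corollary 3) needs solvability only at levels near the minimum, with no common solution.

COROLLARY 3. *Let $f$ be lsc on $\mathbb R^n$, with minimum value $m$ and a nonempty bounded set of minimizers. Suppose that, for every $\eta>0$, the levels $c\in(m,m+\eta)$ at which* Minty VI$_c(f,\mathbb R^n)$ *is solvable form a set of positive outer measure. Then the minimization of $f$ is Tykhonov well-posed in the generalized sense: every minimizing sequence has a subsequence converging to a minimizer.*

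*Proof.* Let $S$ be the boundary of an open ball containing all the minimizers. By compactness and lower semicontinuity, $\inf_Sf>m$. By the hypothesis and Theorem 2, there is $c\in(m,\inf_Sf)$ such that $L_c$ is star-shaped, and hence connected. This set meets the ball and misses $S$, so it lies in the ball and is compact. Every minimizing sequence eventually stays in $L_c$, and its cluster points are minimizers because $f$ is lsc. ∎

## References

1. Clarke, F.H. (1976), A new approach to Lagrange multipliers, *Mathematics of Operations Research* 1, 165–174.
2. Clarke, F.H. and Ledyaev, Yu.S. (1994), Mean value inequalities in Hilbert space, *Transactions of the American Mathematical Society* 344, 307–324.
3. Clarke, F.H., Stern, R.J. and Wolenski, P.R. (1993), Subgradient criteria for monotonicity, the Lipschitz condition, and convexity, *Canadian Journal of Mathematics* 45, 1167–1183.
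4. Crespi, G.P., Ginchev, I. and Rocca, M. (2004), Minty variational inequalities, increase-along-rays property and optimization, *Journal of Optimization Theory and Applications* 123, 479–496.
5. Crespi, G.P., Ginchev, I. and Rocca, M. (2005), Existence of solutions and star-shapedness in Minty variational inequalities, *Journal of Global Optimization* 32, 485–494.
6. Ekeland, I. (1974), On the variational principle, *Journal of Mathematical Analysis and Applications* 47, 324–353.
7. Hajłasz, P., Korobkov, M.V. and Kristensen, J. (2017), A bridge between Dubovitskiĭ–Federer theorems and the coarea formula, *Journal of Functional Analysis* 272, 1265–1295; arXiv:1603.05858.
8. Kechris, A.S. (1995), *Classical Descriptive Set Theory*, Springer, New York.
9. Khanh, P.Q. and Lara, F. (2026), On star monotone operators: theory and applications, arXiv:2611.15151.
10. Kupka, I. (1965), Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds, *Proceedings of the American Mathematical Society* 16, 954–957.
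11. Lassonde, M. (2014), Characterization of the monotone polar of subdifferentials, *Optimization Letters* 8, 1735–1740; arXiv:1307.1826.
12. Minty, G.J. (1967), On the generalization of a direct method of the calculus of variations, *Bulletin of the American Mathematical Society* 73, 315–321.
13. Naraghirad, E. (2009), Existence of solutions and star-shapedness in generalized Minty variational inequalities in Banach spaces, *General Mathematics* 17(2), 11–21.
14. Saks, S. (1937), *Theory of the Integral*, 2nd edition, Monografie Matematyczne 7, Warsaw–Lwów.
15. Whitney, H. (1935), A function not constant on a connected set of critical points, *Duke Mathematical Journal* 1, 514–517.
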